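# Sample-Efficient Linear Policy Evaluation Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference learning (TD), Partial Fitted Q-Iteration (PFQI) and Fitted Q-Iteration (FQI) solve one linear system with different preconditioners. With $d$ features, TD and PFQI store $O(d)$ numbers but slow down when the features are ill-conditioned. FQI is unaffected by conditioning but stores about $d^2$ numbers. We prove that no algorithm has both advantages. On problems that one FQI iteration solves from $d$ samples, every algorithm with $m$ words of memory needs $\exp(\Omega((d^2/m)^{1/3}))$ samples to predict noticeably better than the zero function. Polynomial sample complexity therefore requires $\Omega(d^2/\log^3 d)$ words, which is optimal up to the logarithmic factor. Words have polynomially many bits, and the hard problems have exponentially large condition number. The bound holds on-policy, with Gaussian features, noiseless rewards and exact realizability. It places no restriction on computation or on the form of the predictor. It also applies to linear regression and to control in linear MDPs with two actions.

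## 1 Introduction

In policy evaluation with linear function approximation, TD is cheap per step, while LSTD [1] and FQI make better use of data. Wu, Greenwald and Parr [2] showed that TD, PFQI and FQI are one iterative method with different preconditioners: a constant, a polynomial in the feature covariance, and the inverse covariance. They characterized when each converges, and suggested that this view could guide the design of better algorithms. The most desirable such algorithm would get the benefit of FQI's preconditioner without storing a $d\times d$ matrix.

This paper shows that no such algorithm exists. Section 3 states the main result. For every fixed $\delta>0$, an algorithm with $d^{2-\delta}$ words needs $\exp(\Omega(d^{\delta/3}))$ samples, whereas $d$ samples suffice with $d^2+d$ words. The hard problems satisfy all the convergence conditions of [2]. The bound covers target networks, momentum, sketches, low-rank preconditioners, replay buffers and nonlinear predictors, provided they fit in memory.

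Sections 4 and 5 develop the proof. We view the action of an algorithm on a window of samples as a function of the feature covariance, and measure that function by a notion of rank. Joining two windows at most doubles the rank. Hiding the data behind a random linear mask halves it again when memory is small. With $P$ nested masks, a run of length $2^P$ has no higher rank than a short run, and is too weak to learn the value function. All proofs are in the appendices.

**Related work.** Perdomo et al. [3] and Amortila et al. [4] study the sample complexity of linear policy evaluation without memory constraints. Random projections [5], truncated LSTD [6] and low-rank preconditioning [7] seek the data efficiency of LSTD at lower cost.

Raz [8] proved that learning parities needs quadratic memory or exponentially many samples. Over the reals, gradient methods always make progress, and the known bounds are much weaker. The closest result is by Sharan, Sidford and Valiant [9]: Gaussian regression to accuracy $\epsilon$ with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ samples. They conjectured that ill-conditioning makes the gap much larger. Dagan, Kur and Shamir [10] prove quadratic memory bounds for streams of about $d$ vectors. For nonsmooth optimization and feasibility, there are trade-offs between memory and oracle queries [11, 12, 13]. To our knowledge, no superpolynomial sample bound was known at nearly quadratic memory for real linear regression or linear policy evaluation.

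Several ideas in the proof have precedents. Nesting hard layers so that their costs multiply follows Blanchard [13]. Our partition into spread pieces adapts a technique from communication complexity [14, 15], and the Fourier estimates follow Kaufman's approach to projections [16]. Lemma 4.3 is a form of Radon inversion on Grassmannians [17]. Exploiting the boundedness of an algorithm on inputs of every rank is in the spirit of the polynomial method in [18].

## 2 Preliminaries

Fix a policy $\pi$, a discount $0\le\gamma<1$ and features $\phi\in\mathbb R^d$. Let $y$ be the reward, $\phi'$ the next feature vector and $\mu$ the sampling distribution. In the notation of [2], put $\Sigma_{cov}=\mathbb E[\phi\phi^\top]$, $\Sigma_{cr}=\mathbb E[\phi\phi'^\top]$ and $\theta_{\phi,r}=\mathbb E[\phi y]$. The target linear system is
$$(\Sigma_{cov}-\gamma\Sigma_{cr})\theta=\theta_{\phi,r}.$$

We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_\infty$ the largest absolute row sum. A *word* has $\ell$ bits, with $\ell$ even.

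**Definition 2.1 (Gaussian problems).** A problem in $\mathcal G(d,\ell)$ has one action, and its state is its feature vector. Each state is drawn independently from $\mu=\mathcal N(0,\Sigma_{cov})$, where $2^{-\ell/2}I\preceq\Sigma_{cov}\preceq 9I$. The reward is $y=\phi^\top\theta^\pi$, with $\mathbb E y^2=1$. The learner knows neither $\Sigma_{cov}$ nor $\theta^\pi$.

Future rewards have mean zero, so $Q_\pi(\phi)=\phi^\top\theta^\pi$. The zero function has squared error $1$. Evaluation in this class is noiseless linear regression.

### 2.1 Introduction to algorithms

**TD, PFQI and FQI.** In expected form, each adds to $\theta$ a preconditioned residual of the target linear system [2]. With learning rate $\alpha$ and $u$ inner steps, the preconditioners are
$$\alpha I,\qquad \alpha\sum_{i<u}(I-\alpha\Sigma_{cov})^i,\qquad \Sigma_{cov}^{-1}.$$
On $\mathcal G(d,\ell)$ we have $\Sigma_{cr}=0$. Hence TD and PFQI converge for small $\alpha$, and FQI converges in one iteration.

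**Definition 2.2 (Bounded memory).** An algorithm with $B$ bits has a memory state $s\in\{0,1\}^B$. At time $i$ it receives $(\phi_i,y_i)$ exactly. It draws its next memory state from an arbitrary Borel kernel depending on $i$, $s$ and this observation. Its final state determines an arbitrary Borel function $\widehat Q:\mathbb R^d\to\mathbb R$. It uses $m$ words if $B\le m\ell$.

Only memory carried between samples is charged.

## 3 The memory cost of policy evaluation

With quadratic memory, every Gaussian problem is easy.

**Proposition 3.1.** Let $\ell\ge d$ and let $d$ be large. On every problem in $\mathcal G(d,\ell)$, one FQI iteration from $\theta=0$, applied to $d$ samples stored in $d(d+1)$ words, gives $\|\widehat Q-Q_\pi\|_\mu\le2^{-\ell/5}$ with probability $1-O(1/d)$.

With less memory, an algorithm cannot even find a function correlated with $Q_\pi$.

**Theorem 3.2 (Main theorem).** There are absolute constants $C,c>0$ with the following property. Let $d\ge C$, $\ell\ge d^C$ and $1\le m\le cd^2$. There is a distribution over $\mathcal G(d,\ell)$ on which every algorithm with $m$ words and
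$$N\le\exp\big(c\,(d^2/m)^{1/3}\big)$$
samples satisfies:

1. if its output takes values in $[-\ell,\ell]$, then $\mathbb E\langle\widehat Q,Q_\pi\rangle_\mu^2\le4^{-d}$;
2. for any form of output, $\Pr\big(\|\widehat Q-Q_\pi\|_\mu^2\le0.99\big)\le2^{-d}$.

Together, these results show that for polynomial sample complexity on this class, $\Omega(d^2/\log^3d)$ words are necessary and $O(d^2)$ words are sufficient.

**Finite state spaces.** Continuous observations are not the source of the difficulty.

**Corollary 3.3.** Part 2 of Theorem 3.2 holds, with $0.98$ and $2^{1-d}$ in place of $0.99$ and $2^{-d}$, for realizable on-policy problems with finitely many states, features that fit in one word each, and standard Gaussian reward noise.

Here a feature vector occupies $d$ words. Presenting the data as transitions $(\phi,y,\phi')$ therefore changes the memory count by only $O(d)$ words.

**Policy optimization.** Give a Gaussian problem two actions $a=\pm1$, reward $a\phi^\top\theta^\pi$ and features $(a\phi,1)$. Both rewards and transitions are linear in these features. The optimal expected return is $\sqrt{2/\pi}/(1-\gamma)$.

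**Corollary 3.4.** Under the bounds of Theorem 3.2, every learner for this MDP outputs a stationary policy whose expected return is at most $2^{-d}/(1-\gamma)$, however it explores.

## 4 Unified view: algorithms as functions of the covariance

**Conventions.** From now on $d$ is large and even, $b$ is an integer, and $\eta=2^{-b}$. We write $x\lesssim y$ if $x\le b^{d^{C_0}}y$ for an absolute constant $C_0$. In particular, this hides factors $\exp(\mathrm{poly}(d))$. We assume $b\ge d^{C_1}$, with $C_1$ so large that a product of $d$ hidden factors is at most $\eta^{-1/100}$.

Suppose an algorithm reads samples $Hz_1,\dots,Hz_N$, where the $z_i$ are independent standard Gaussian vectors and $N\le2^d$. Its transition matrix on memory states has the form
$$K(H)=\mathbb E\,\Psi(Hz_1,\dots,Hz_N),$$
where $\Psi$ takes values in stochastic matrices. We call any such $K$ a *Gaussian function*. It depends only on $HH^\top$, so $H$ may have any number of columns. We pad $H$ with zero columns when a square matrix is needed.

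**Definition 4.1.** A finite signed measure $\sigma$ on a space of matrices is *$r$-null* if $\int e^{i\langle\beta,W\rangle}d\sigma(W)=0$ whenever $\operatorname{rank}\beta\le r$. Its total variation is $|\sigma|$.

Informally, a function has rank at most $r$ if every $r$-null measure integrates it to zero.

**Lemma 4.2.** Let $\sigma$ be $r$-null.

1. Its image under any map $W\mapsto LWR$ is $r$-null.
2. If $\operatorname{rank}L+\operatorname{rank}R\le r$, then $\sigma$ integrates every bounded Borel function of $(LW,WR)$ to zero.

The next lemma recovers a Gaussian function of rank $r$ from its values on covariances of rank $r$. The weights have a bound that does not grow with the number of windows combined. This is what allows the induction in Section 5 to continue through many levels.

**Lemma 4.3 (Extrapolation).** Let $r\le p\le d$ be positive even integers. There are a function $q_r$ on $\mathbb R^{p\times r}$ and an $r$-null measure $\sigma_r$ on $\mathbb R^{p\times p}$ with the following properties. Both are supported on matrices of norm at most $2$, and $\sup|q_r|\lesssim1$ and $|\sigma_r|\lesssim1$. If
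$$\mathcal E_rK(H)=\int K(HX)\,q_r(X)\,dX,$$
then every Gaussian function $K$ and every $H\in\mathbb R^{p\times p}$ satisfy
$$\|K(H)-\mathcal E_rK(H)\|_\infty\lesssim\eta+\Big\|\int K(HR)\,d\sigma_r(R)\Big\|_\infty.\tag{1}$$

## 5 Masking and the rank of an algorithm

Fix an even $k\ge4$, a number of levels $P\ge1$ and a number of bits $B$, with
$$t=2k,\qquad n=40k,\qquad Pn\le d/2,\qquad B\le nkb/100.\tag{2}$$

### 5.1 One mask

Suppose a tiny matrix $W$ is observed only through $(Z,AZ+W)$. An algorithm can remember a few rows of $A$, and so read a few rows of $W$. It can also store a few linear combinations of the observed columns. The next lemma shows that it can do essentially nothing else. The maximum over $s$ allows its initial memory to depend arbitrarily on $A$.

**Lemma 5.1 (Masking).** For each $s\in\{0,1\}^B$, let $F_s:\mathbb R^{n\times t}\times\mathbb R^{t\times t}\to\mathbb R^{\{0,1\}^B}$ be Borel, with $\|F_s(Z,C)\|_1\le1$ and $F_s=0$ for $\|Z\|>2$. Let $\sigma$ be a $k$-null measure on $\{W\in\mathbb R^{t\times t}:\|W\|\le100\eta\}$. Then, with $A$ ranging over $\mathbb R^{t\times n}$,
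$$\int_{\|A\|\le1}\max_s\Big\|\iint F_s(Z,AZ+W)\,dZ\,d\sigma(W)\Big\|_1dA\ \lesssim\ \eta^{1/3}|\sigma|.$$

### 5.2 Nested masks

Let $d_j=d-jn$. Draw $A_1,\dots,A_P$ independently, with $A_j$ uniform in the unit operator-norm ball of $\mathbb R^{d_j\times n}$. For $H$ with $d_j$ rows, define
$$G_j(H)=\begin{pmatrix}I_n&0\\A_j&\eta H\end{pmatrix}.$$

Fix an algorithm with $B$ bits that reads unlabeled vectors in $\mathbb R^d$. For a time window $I$ of length $2^jk$, let $K_{j,I}(H)$ be its transition matrix on samples $(G_1\circ\cdots\circ G_j)(H)z$. Given the masks, this is a Gaussian function of $H$. Its rank stays approximately $k$, although the windows grow exponentially.

**Proposition 5.2.** For $0\le j\le P$, every such window $I$, and every fixed $H$ with $\|H\|\le6$,
$$\mathbb E\|K_{j,I}(H)-\mathcal E_kK_{j,I}(H)\|_\infty\le\eta^{1/4}.$$

Finally, draw $a$ independently and uniformly from the unit ball of $\mathbb R^{d_P-1}$, and put
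$$H_\lambda=\begin{pmatrix}I&0\\a^\top&\lambda\eta\end{pmatrix},\qquad\Gamma_\lambda=(G_1\circ\cdots\circ G_P)(H_\lambda).$$
The matrix $\Gamma_0$ is singular and $\Gamma_1$ is not, but the algorithm cannot tell them apart.

**Theorem 5.3.** Run an algorithm with $B$ bits on $2^Pk$ samples $\Gamma_\lambda z$. Averaged over $A_1,\dots,A_P,a$, the laws of its final state for $\lambda=0$ and $\lambda=1$ differ by at most $\eta^{1/5}$ in $\ell_1$.

The hard problems in Theorem 3.2 have features $\Gamma_\eta z$ and reward $z_d$.

## 6 Discussion

Independence from feature conditioning, which FQI obtains from its preconditioner, costs nearly quadratic memory however it is obtained. This obstacle is separate from off-policy divergence. It is present even when TD, PFQI and FQI all converge to the exact value function.

Two quantitative questions remain. We do not know whether the exponent $1/3$ is optimal. Our condition numbers are also exponential in a polynomial of $d$, so the theorem does not settle the conjecture of [9] that the sample cost is polynomial in the condition number.

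## Appendix A. Algorithms as functions of the covariance

### A.1 Proof of Lemma 4.2

The Fourier transforms of the images of $\sigma$ under $W\mapsto LWR$ and $W\mapsto(LW,WR)$ are $\widehat\sigma(L^\top\beta R^\top)$ and $\widehat\sigma(L^\top\beta_1+\beta_2R^\top)$. The first vanishes when $\operatorname{rank}\beta\le r$. Under the hypothesis of part 2, the second vanishes identically, so that image is the zero measure. ∎

### A.2 Proof of Lemma 4.3

**A smooth approximation of the identity.** Let $v(x)=(1-x^2)^{d^2+1}$ on $[-1,1]$. By Riesz representation, there is a polynomial $u_0$ of degree at most $b$ such that $\int u_0uv=u(0)$ for every polynomial $u$ of degree at most $b$.

Markov's inequality states that $\sup|u'|\le(\deg u)^2\sup|u|$ on $[-1,1]$. Hence $|u_0|$ is at least half its maximum on an interval of length $1/(2b^2)$, and
$$\sup|u_0|^2\lesssim\int u_0^2v=u_0(0).$$
Thus $\sup|u_0|\lesssim1$. Extend $\kappa=u_0v$ by zero. It has $d^2$ continuous derivatives, all $\lesssim1$ by Markov's inequality.

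With $\delta=2^{-3d}$, define on $\mathbb R^{p\times p}$
$$q^0(R)=\prod_{i,j}\delta^{-1}\kappa\big((R-I)_{ij}/\delta\big).$$
This function and its derivatives up to order $d^2$ are $\lesssim1$. It integrates every polynomial of degree at most $b$ to its value at $I$.

The density of $N\le2^d$ samples from $\mathcal N(0,RR^\top)$ is
$$(2\pi)^{-pN/2}(\det R)^{-N}\exp\Big(-\tfrac12\sum_ix_i^\top(RR^\top)^{-1}x_i\Big).$$
It extends holomorphically to complex $R$ with $|(R-I)_{ij}|\le4\delta$. Its $L^1$ norm there is at most $\exp(O(d^2N\delta))\le2$. Apply Cauchy's estimate along $I+\zeta(R-I)$, $|\zeta|\le2$. On the support of $q^0$, the Taylor polynomial of degree $b$ then has $L^1$ error at most $2\eta$. Therefore
$$\Big\|K(H)-\int K(HR)q^0(R)\,dR\Big\|_\infty\lesssim\eta.\tag{3}$$

**Passing to $r$ columns.** We use a standard consequence of the Wishart density [19]. A standard Gaussian $p\times r$ matrix has the law of $UY$, where $U$ is uniform among $p\times r$ matrices with orthonormal columns, and $Y\in\mathbb R^{r\times r}$ is independent with density
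$$c_*\det(YY^\top)^e(2\pi)^{-r^2/2}\exp(-\|Y\|_F^2/2),\qquad e=(p-r)/2.$$
Here $c_*\le1$, because a square Gaussian matrix has mean squared determinant $r!$.

Since $e$ is an integer, there is a constant-coefficient differential operator $\mathsf D$ of order $re\le d^2$, in the entries of a symmetric matrix $\Lambda$, with
$$\mathsf D\exp(-\tfrac12\operatorname{tr}\Lambda YY^\top)=\det(YY^\top)^e\exp(-\tfrac12\operatorname{tr}\Lambda YY^\top).$$
The sum of the absolute values of its coefficients is $\lesssim1$.

Let $\psi$ be bounded and Borel on $\mathbb R^{p\times r}$. Put $f(X)=\mathbb E\psi(Xg)$, where $g$ is standard Gaussian with $r$ columns and the appropriate number of rows. The last two displays give
$$f(R)=c_*\mathbb E_U\,\mathsf D\big[(\det\Lambda)^{-r/2}f(RU\Lambda^{-1/2})\big]_{\Lambda=I}.$$
Let $q^U$ be the density of the image of $q^0(R)\,dR$ under $R\mapsto RU$. It is a marginal in orthonormal coordinates, so it has the same derivative bounds. Integrating and changing variables gives
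$$\int fq^0=\int fq_r,\qquad q_r(X):=c_*\mathbb E_U\,\mathsf D\big[(\det\Lambda)^e\,q^U(X\Lambda^{1/2})\big]_{\Lambda=I}.\tag{4}$$
By the chain rule, $|q_r|\lesssim1$. Its support lies in $\|X\|\le2$.

**The null measure.** Let $O$ be a uniform orthogonal $p\times p$ matrix. Define $\sigma_r$ as the signed law of $RO$ under $q^0(R)\,dR$, minus the signed law of $XU^\top$ under $q_r(X)\,dX$. Since $K(H)$ depends only on $HH^\top$, (3) implies (1).

Fix $E\in\mathbb R^{p\times r}$ of rank $r$, and let $\tau$ be the image of $\sigma_r$ under $R\mapsto V=E^\top RR^\top E$. It is concentrated on positive definite matrices. Apply (4) to functions $\psi(X)$ that depend only on $E^\top X$. This gives
$$\int(\det V)^{-r/2}\exp(-\tfrac12\operatorname{tr}V^{-1}YY^\top)\,d\tau(V)=0$$
for almost every $Y$. The left side is a Laplace transform in $V^{-1}$, absolutely convergent on the open cone $YY^\top\succ0$. Uniqueness of Laplace transforms gives $\tau=0$.

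If the columns of $\beta$ lie in the span of $E$, then $\mathbb E_Oe^{i\langle\beta,RO\rangle}$ depends only on $V$. The measure $\sigma_r$ is invariant under right rotations, so $\widehat\sigma_r(\beta)=0$. Every $\beta$ of rank at most $r$ arises in this way. ∎

## Appendix B. One mask

Let $\mathbb B$ denote a unit operator-norm ball. A *cell* in $\mathbb R^{p\times t}$ is a set $X_0+\mathbb BS$, where $S$ is symmetric and $0\prec S\preceq I$. A probability measure on $\mathbb B$ is *spread* if it gives every cell mass at most $2(\det S)^{0.9n}$. A *cube* is a member of the half-open unit grid. Put
$$\Delta(\beta)=\det(I+\beta^\top\beta)^{1/2}.$$
The proof uses Lemmas B.1 and B.2, which follow it.

### B.1 Proof of Lemma 5.1

By treating positive and negative parts separately, we may assume $F_s\ge0$.

**Partitioning the masks.** Partition $\{\|A\|\le1\}$ according to the first maximizing $s$. Apply Lemma B.1 to the indicator of each part, in the variable $A^\top$. The remainders have total volume at most $\eta$, and contribute $\lesssim\eta|\sigma|$.

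On each other piece, $s$ is fixed and $A=A_0+Ta$. Under the normalized law $\nu$ of $a$, the matrix $a^\top$ is spread. The matrix $T$ has at most $k/2$ eigenvalues below $\eta^{1/3}$; let $\Pi$ project onto their eigenvectors. It suffices to prove the bound for the $\nu$-average on one piece.

Put $w=T^{-1}W$ and $f_{s'}(Z,c)=F_s(Z,A_0Z+Tc)_{s'}$. Then $\sum_{s'}f_{s'}\le1$, and the inner integral in the lemma has coordinates
$$h_{s'}(a,w)=\int f_{s'}(Z,aZ+w)\,dZ.$$

**Partitioning the data.** Restrict each $f_{s'}$ to each cube in $c$, and apply Lemma B.1 in the variable $X=(Z;c)$. Index all resulting pieces by $i$. Piece $i$ has density $f_i$, mass $p_i$, cell $(Z_i;c_i)+\mathbb BS_i$, and normalized spread law $\mu_i$ in coordinates $(\zeta;\xi)$. Let $\Pi_i$ project onto the eigenvectors of $S_i$ with eigenvalue below $\eta^{1/3}$. None of these objects depends on $W$. Only finitely many pieces contribute below.

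Let $f_*$ be the sum of all remainders. Then $f_*\le1$, and its integral over each cube in $c$ is at most $\eta$. Take $\beta=0$ in Lemma B.2(b), so that there is just one function $u(Z)$. By Fourier inversion, $aZ$ has density at most $u(Z)$. For every $w$, Cauchy–Schwarz gives
$$\iint f_*(Z,aZ+w)\,dZ\,d\nu(a)\le\iint_{\|c-w\|\le2}f_*(Z,c)\,u(Z)\,dZ\,dc\lesssim\eta^{1/2}.\tag{5}$$

**Smoothness of a piece.** Under $\mu_i$, the variable $\xi-a\zeta$ has Fourier transform $\widehat\mu_i(-a^\top\beta,\beta)$. Put
$$L_i(a)=\int\|\beta\|_F\,|\widehat\mu_i(-a^\top\beta,\beta)|\,d\beta.$$
Lemma B.2, with $\lambda=\nu$, shows that $L_i(a)<\infty$ almost surely. For such $a$, the variable $\xi-a\zeta$ has an $L_i(a)$-Lipschitz density $\rho_{i,a}$ supported in $2\mathbb B$. Piece $i$ therefore contributes
$$h_i(a,w)=p_i(\det S_i)^{-t}\rho_{i,a}\big((w-c_i+aZ_i)S_i^{-1}\big).$$

For each fixed $w$, this continuous version equals $\int f_i(Z,aZ+w)\,dZ$ for almost every $a$. To see this, mollify $f_i$ in $c$ and use dominated convergence. The map $(a,Z)\mapsto(Z,aZ+w)$ pulls null sets back to null sets, and $\nu$ is absolutely continuous. By Fubini, we may use this version when integrating against $\sigma$.

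**Keeping a few rows and columns.** Define
$$w_i=T^{-1}\big(W-(I-\Pi)W(I-\Pi_i)\big).$$
This depends only on $(\Pi W,W\Pi_i)$, and both projectors have rank at most $k/2$. Lemma 4.2 gives $\int h_i(a,w_i)\,d\sigma(W)=0$. In view of (5), it remains to prove, for each fixed $W$, that
$$\sum_i\int|h_i(a,w)-h_i(a,w_i)|\,d\nu(a)\lesssim\eta^{1/3}.\tag{6}$$

By the choice of the projectors,
$$\|(w-w_i)S_i^{-1}\|\le\eta^{-1/3}\cdot100\eta\cdot\eta^{-1/3}=100\eta^{1/3}\le1.$$
Define the measure
$$d\lambda_i(a)=(\det S_i)^{-t}\,\mathbf 1\{\|(w-c_i+aZ_i)S_i^{-1}\|\le3\}\,d\nu(a).$$
The support and Lipschitz bounds on $\rho_{i,a}$ show that the left side of (6) is
$$\lesssim\eta^{1/3}\int\|\beta\|_F\,\Xi(\beta)\,d\beta,\qquad\Xi(\beta)=\sum_ip_i\int|\widehat\mu_i(-a^\top\beta,\beta)|\,d\lambda_i(a).\tag{7}$$

**Summing over pieces.** Let $(Z;c)$ be any point of cell $i$. Whenever the indicator in $\lambda_i$ is nonzero, $\|(w-c+aZ)S_i^{-1}\|\le5$. Hence $d\lambda_i/d\nu\lesssim g_i(w-c+aZ)$, where $g_i$ is the density of a standard Gaussian $t\times t$ matrix multiplied on the right by $S_i$.

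Since $|\widehat g_i|\le1$, Fourier inversion gives, in the notation of Lemma B.2,
$$\lambda_i(D)\lesssim u_D(Z)\qquad(D\in\mathcal D_\beta).$$
The right side does not depend on the shape of the cell. Moreover, every piece with $\lambda_i\ne0$ is supported in $\{\|Z\|\le2,\ \|c-w\|\le7\}$, and $\sum_if_i\le1$. Lemma B.2(a), then Cauchy–Schwarz and Lemma B.2(b), give
$$\begin{aligned}\Xi(\beta)&\lesssim\Delta(\beta)^{0.05n+t/2}\sum_ip_i\Big(\sum_D\lambda_i(D)^2\Big)^{1/2}\\&\lesssim\Delta(\beta)^{0.05n+t/2}\int_{\|Z\|\le2}\Big(\sum_Du_D(Z)^2\Big)^{1/2}dZ\\&\lesssim\Delta(\beta)^{-0.4n+2.5t}.\end{aligned}$$
The exponent is $-5.5t$, and $\|\beta\|_F\le\Delta(\beta)$. By Lemma B.2(c), the integral in (7) is $\lesssim1$. This proves (6). ∎

**Lemma B.1 (Spread partition).** Let $p\in\{n,n+t\}$, and let $f:\mathbb R^{p\times t}\to[0,1]$ be Borel and supported in a ball of radius $d$. Then $f$ is the sum of a nonnegative remainder of integral at most $\eta2^{-B}$ and finitely many nonnegative pieces with the following properties.

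- Piece $i$ is supported in a cell $X_i+\mathbb BS_i$.
- Its normalized image under $X\mapsto(X-X_i)S_i^{-1}$ is spread.
- The matrix $S_i$ has at most $k/2$ eigenvalues below $\eta^{1/3}$.

*Proof.* While the remaining mass exceeds $\eta2^{-B}$, choose a cell that maximizes, within a factor $2$, its remaining mass divided by $(\det S)^{0.9n}$. Remove the mass in this cell as a piece.

A cell of shape $S'$ in the rescaled coordinates corresponds to an original cell of shape $(SS'^2S)^{1/2}\preceq I$, whose determinant is $\det S\det S'$. Near-maximality therefore shows that the piece is spread.

The support is covered by $\lesssim1$ cells of shape $I$, so the chosen ratio is $\gtrsim\eta2^{-B}$. Since $f\le1$, the ratio is also $\lesssim(\det S)^{p-0.9n}\le(\det S)^{0.1n}$. Hence $(\det S)^{0.1n}\ge\eta^22^{-B}$. By (2), the number of eigenvalues below $\eta^{1/3}$ is at most
$$\frac{30(B+2b)}{nb}\le0.3k+\frac{60}n\le\frac k2.$$
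The same bounds keep the mass of each piece bounded away from zero, so the procedure stops. ∎

**Lemma B.2 (Fourier estimates).** Let $\nu$ be a law of $a\in\mathbb R^{t\times n}$ under which $a^\top$ is spread. Let $\mu$ be a spread law of $(\zeta;\xi)\in\mathbb R^{(n+t)\times t}$. For $\beta\in\mathbb R^{t\times t}$, let $\mathcal D_\beta$ partition $\{\|a\|\le1\}$ according to the cube containing $a^\top\beta$.

(a) Every finite positive measure $\lambda$ on $\{\|a\|\le1\}$ satisfies
$$\int|\widehat\mu(-a^\top\beta,\beta)|\,d\lambda(a)\lesssim\Delta(\beta)^{0.05n+t/2}\Big(\sum_{D\in\mathcal D_\beta}\lambda(D)^2\Big)^{1/2}.$$

(b) Each $D\in\mathcal D_\beta$ has $\nu(D)\lesssim\Delta(\beta)^{-0.9n}$. With $u_D(Z)=\int\big|\int_De^{i\langle\beta',aZ\rangle}d\nu(a)\big|\,d\beta'$,
$$\int_{\|Z\|\le2}\sum_{D\in\mathcal D_\beta}u_D(Z)^2\,dZ\lesssim\Delta(\beta)^{-0.9n+4t}.$$

(c) $\int\Delta(\beta)^{-2t}\,d\beta\lesssim1$.

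*Proof.* (c) For $V\succ0$,
$$\int_{\mathbb R^t}\det(V+xx^\top)^{-e}\,dx=(\det V)^{-e+1/2}\int_{\mathbb R^t}(1+\|x\|^2)^{-e}\,dx.$$
Integrate out the columns of $\beta$ one at a time. The exponents are $e=t,t-\tfrac12,\dots,\tfrac{t+1}2$, and each scalar integral is $\lesssim1$.

(b) If $a,a'\in D$, then $\|(a-a')^\top(I+\beta\beta^\top)^{1/2}\|^2\le4+nt$. So the transpose of $D$ is covered by $\lesssim1$ cells of shape $(I+\beta\beta^\top)^{-1/2}$. This gives the first claim.

Now let $Z$ be standard Gaussian, and let $a,a'$ be independent with law $\nu$. Minkowski's integral inequality gives
$$\Big(\mathbb E_Z\sum_Du_D(Z)^2\Big)^{1/2}\le\int\Big(\mathbb E\big[\mathbf 1\{a,a'\text{ lie in the same }D\}\,e^{-\|(a-a')^\top\beta'\|_F^2/2}\big]\Big)^{1/2}d\beta'.$$
By the first claim, the inner expectation is $\lesssim\Delta(\beta)^{-0.9n}$. Summing the Gaussian over cubes and applying the first claim to $\beta'$ shows that it is also $\lesssim\Delta(\beta')^{-0.9n}$. It is therefore $\lesssim\Delta(\beta)^{-0.9n+4t}\Delta(\beta')^{-4t}$. Apply (c), and note that the Gaussian density is $\gtrsim1$ on $\|Z\|\le2$.

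(a) Put $S=(I+\beta^\top\beta)^{-1/2}$ and $\varphi(v)=\widehat\mu(-v,\beta)$. By Cauchy–Schwarz, it suffices to show
$$\sum_{\square}\sup_{\square}|\varphi|^2\lesssim\Delta(\beta)^{0.1n+t},$$
where the sum is over the cubes meeting $\{a^\top\beta:\|a\|\le1\}$. On these cubes, $\|vS\|_F\le2d$.

On a unit interval, $\sup|g|^2\le2\int(|g|^2+|g'|^2)$. Applying this in each coordinate gives
$$\sup_\square|\varphi|^2\le2^{nt}\sum_J\int_\square|\partial_J\varphi|^2,$$
where $J$ ranges over sets of coordinates. Each $\partial_J\varphi$ is the Fourier transform in $\zeta$ of $\mu$ weighted by a function of modulus at most $1$. Inserting a Gaussian weight, we obtain
$$\sum_\square\sup_\square|\varphi|^2\lesssim\max_J\int|\partial_J\varphi(v)|^2e^{-\|vS\|_F^2/2}\,dv\lesssim\Delta(\beta)^n\,\mathbb E_{\mu\otimes\mu}\,e^{-\|(\zeta-\zeta')S^{-1}\|_F^2/2}.$$

The variable $\xi S^{-1}$ ranges over $\lesssim\Delta(\beta)^t$ cubes. So the event that $\zeta S^{-1}$ lies in a given cube is covered by $\lesssim\Delta(\beta)^t$ cells of shape $S$, and has probability $\lesssim\Delta(\beta)^{t-0.9n}$. Summing the Gaussian over cubes bounds the last expectation by the same quantity. ∎

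## Appendix C. Nested masks

### C.1 Proof of Proposition 5.2

Let $\epsilon_j$ be the supremum of the expectation in the proposition over $I$ and $\|H\|\le6$.

For $j=0$, the function $R\mapsto K_{0,I}(HR)$ is a mixture of functions of $RZ$, where $Z$ has $k$ columns. Lemma 4.2 and (1) give $\epsilon_0\lesssim\eta$.

Fix $j\ge1$. Write $U\approx V$ if $\mathbb E\|U-V\|_\infty\lesssim\epsilon_{j-1}+\eta^{1/3}$. We repeatedly use the following consequence of (1).

> $(*)$ Let $K$ be a Gaussian function. If $K(HR)\approx J(HR)$ uniformly over $\|R\|\le2$, and $\int J(HR)\,d\sigma_r(R)\approx0$, then $K(H)\approx\mathcal E_rK(H)$.

**Joining two windows.** Let $K_1,K_2$ be the level $j-1$ transition functions for the two halves of $I$. Put $K=K_1K_2$ and $J=(\mathcal E_kK_1)(\mathcal E_kK_2)$.

The norm $\|\cdot\|_\infty$ is submultiplicative, $\|K_2\|_\infty=1$, and $\|\mathcal E_kK_1\|_\infty\lesssim1$. Hence $K(G)\approx J(G)$ for $\|G\|\le6$. Also, $J(GR)$ is a signed mixture of functions of $(RX_1,RX_2)$, which has $t$ columns. So $\sigma_t$ integrates it to zero, and $(*)$ gives
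$$K(G)\approx\mathcal E_tK(G)\qquad(\|G\|\le3).$$

**Inserting the mask.** Put $K'(H)=K_{j,I}(H)=K(G_j(H))$. The mask $A_j$ is independent of the earlier masks, and $\|G_j(H)\|\le3$ for $\|H\|\le48$. For these $H$,
$$K'(H)\approx J'(H):=\iint K\begin{pmatrix}Z\\A_jZ+\eta HY\end{pmatrix}q_t(Z;Y)\,dZ\,dY.$$
The function $J'(HR)$ is a signed mixture of functions of $RY$, which has $t$ columns. By $(*)$,
$$K'(H)\approx\mathcal E_tK'(H)\qquad(\|H\|\le12).\tag{8}$$

**Halving the rank.** Suppose that $\operatorname{rank}H\le t$ and $\|H\|\le24$. Choose orthonormal coordinates in which only the first $t$ rows of $H$ can be nonzero. Split $A_j$ into its first $t$ rows $A$ and its other rows $A'$. Their joint density is $\lesssim\mathbf 1\{\|A\|\le1,\|A'\|\le1\}$.

Fix $A'$, $Y$ and the earlier masks. Let $F_s(Z,C)$ be row $s$ of
$$K(Z;C;A'Z)\,q_t(Z;Y)/\sup|q_t|.$$
Let $\sigma$ be the image of $\sigma_k$ under the map from $R$ to the first $t$ rows of $\eta HRY$. It is $k$-null by Lemma 4.2, and is supported on matrices of norm at most $96\eta$.

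Apply Lemma 5.1 and integrate over the fixed variables. This gives $\int J'(HR)\,d\sigma_k(R)\approx0$. By $(*)$,
$$K'(H)\approx\mathcal E_kK'(H)\qquad(\operatorname{rank}H\le t,\ \|H\|\le24).\tag{9}$$

**General $H$.** The right side of (8) evaluates $K'$ only at matrices covered by (9). Thus, for $\|H\|\le12$,
$$K'(H)\approx J''(H):=\iint K'(HXX')\,q_t(X)\,q_k(X')\,dX\,dX',$$
where $X$ is padded to a square matrix. The function $J''(HR)$ is a signed mixture of functions of $RXX'$, which has $k$ columns. A last use of $(*)$ gives $K'(H)\approx\mathcal E_kK'(H)$ for $\|H\|\le6$.

We have shown $\epsilon_j\lesssim\epsilon_{j-1}+\eta^{1/3}$, with a hidden factor independent of $j$. Since $P<d$, every $\epsilon_j$ is at most $\eta^{1/4}$. ∎

### C.2 Proof of Theorem 5.3

Let $K$ be the level $P$ transition function for the whole run. It does not depend on $a$. By Proposition 5.2, for $\lambda\in\{0,1\}$, the matrix $K(H_\lambda)$ is within $\eta^{1/4}$ in expected norm of
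$$\iint K\begin{pmatrix}Z\\a^\top Z+\lambda\eta v^\top\end{pmatrix}q_k(Z;v^\top)\,dZ\,dv.$$

If the smallest singular value of $Z$ is below $\eta^{1/2}$, then some column is within $\sqrt{k\eta}$ of the span of the others. Such $Z$ contribute $\lesssim\eta^{1/2}$.

For every other $Z$, changing $\lambda$ from $0$ to $1$ is the same as translating $a$ by $\eta Z(Z^\top Z)^{-1}v$. This vector has norm at most $2\eta^{1/2}$, so the translation changes the law of $a$ by $\lesssim\eta^{1/2}$ in total variation. Hence $\|\mathbb EK(H_0)-\mathbb EK(H_1)\|_\infty\le\eta^{1/5}$. ∎

## Appendix D. The memory cost of policy evaluation

### D.1 Proof of Theorem 3.2

If $d$ is odd, use the construction in dimension $d-1$ and append an independent standard Gaussian feature. The bounds below have enough slack for this, so assume $d$ is even. Set
$$P=\Big\lfloor\frac{(d^2/m)^{1/3}}{200}\Big\rfloor,\qquad k=2\Big\lfloor\frac d{160P}\Big\rfloor,\qquad b=\Big\lfloor\frac\ell{20P}\Big\rfloor,\qquad B=m\ell+1.$$
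For small $c$ and large $C$, we have $P\ge1$, $N\le2^P$, $k\ge4$ and $b\ge d^{C_1}$. Also $Pn\le d/2$, and
$$\frac{nkb}{100}\ge\frac{d^2\ell}{2.56\cdot10^6P^3}\ge3m\ell\ge B.$$
Thus (2) holds.

**The hard problems.** Take $\phi=\Gamma_\eta z$ and $y=z_d$. We have $\|\Gamma_\eta\|\le3$, and block inversion gives
$$\|\Gamma_\eta^{-1}\|\le3^{P+1}\eta^{-(P+2)}\le2^{\ell/4}.$$
So the problem lies in $\mathcal G(d,\ell)$, with $\theta^\pi=\Gamma_\eta^{-\top}e_d$. Only the last column of $\Gamma_\lambda$ depends on $\lambda$, and it equals $\lambda\eta^{P+1}e_d$.

**From evaluation to testing.** Consider an evaluation algorithm with $|\widehat Q|\le\ell$, and let $[\cdot]$ denote clipping to $[-\ell,\ell]$. We build a test for Theorem 5.3.

On each sample $x=\Gamma_\lambda z$, the test draws $g\sim\mathcal N(0,1)$ and forms $\phi=x+\eta^{P+2}ge_d$. It feeds the first $N$ pairs $(\phi,g)$ to the evaluation algorithm. On each of the next two samples, it draws a random sign with mean $\widehat Q(\phi)[g]/\ell^2$. It outputs the product of the two signs and ignores the remaining samples. The test uses $B$ bits.

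If $\lambda=0$, the pairs $(\phi,g)$ have exactly the law of the hard problem. The mean output is then $\ell^{-4}\,\mathbb E\langle\widehat Q,[Q_\pi]\rangle_\mu^2$.

If $\lambda=1$, then $\phi$ depends on $g$ only through $z_d+\eta g$. The laws $\mathcal N(\eta g,1)$ and $\mathcal N(0,1)$ differ by at most $\eta|g|$ in $L^1$, and $[g]$ has mean zero. So each sign has conditional mean at most $\eta$ in absolute value.

Theorem 5.3 now gives
$$\mathbb E\langle\widehat Q,[Q_\pi]\rangle_\mu^2\le\ell^4(\eta^{1/5}+\eta)\le\eta^{1/6}.$$
Since $Q_\pi$ is standard Gaussian under $\mu$, we have $\|Q_\pi-[Q_\pi]\|_\mu\le e^{-\ell}$. Part 1 follows.

For part 2, clipping is a contraction. So $\|\widehat Q-Q_\pi\|_\mu^2\le0.99$ implies $\|[\widehat Q]-Q_\pi\|_\mu^2\le0.992$, and hence $\langle[\widehat Q],Q_\pi\rangle_\mu\ge0.004$. Apply part 1 to $[\widehat Q]$ and use Markov's inequality. ∎

### D.2 Proof of Proposition 3.1

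Round every feature and reward to a multiple of $2^{-\ell/2}$. Except with probability $O(1/d)$, all have magnitude at most $\ell$ and fit in one word each. The FQI iteration is least squares on these data.

In the coordinates $u=\Sigma_{cov}^{1/2}\theta$, it solves $(Z+E)u=Zu^\pi+e$. Here $Z$ is a standard Gaussian $d\times d$ matrix, $\|u^\pi\|=1$, and $\|E\|,\|e\|\le d2^{-\ell/4}$.

With probability $1-O(1/d)$, every row of $Z$ is at distance at least $d^{-5/2}$ from the span of the others. Then $\|Z^{-1}\|\le d^3$, and $\|u-u^\pi\|\le4d^42^{-\ell/4}\le2^{-\ell/5}$. ∎

### D.3 Proof of Corollary 3.3

In the hard problem, let the state $x$ be $\phi$ rounded to the nearest point of $2^{-\ell/2}\mathbb Z^d$. Set $x=0$ if any coordinate of $\phi$ exceeds $\ell$ in magnitude. Let the reward be $x^\top\theta^\pi+\mathcal N(0,1)$. By symmetry $\mathbb Ex=0$, so the value function is exactly $x^\top\theta^\pi$.

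Since $\|\theta^\pi\|\le2^{\ell/4}$, the variables $x^\top\theta^\pi$ and $\phi^\top\theta^\pi$ differ by at most $2^{-\ell/5}$ in $L^2$. From $(\phi,y)$ we can therefore simulate an observation by $(x,\,y+\mathcal N(0,1))$, with total variation error at most $2^{-\ell/5}$ per step. Squared error $0.98$ on the finite problem implies squared error at most $0.99$ on the original one. Apply Theorem 3.2, noting that $N2^{-\ell/5}\le2^{-d}$. ∎

### D.4 Proof of Corollary 3.4

One observation $(\phi,y)$ simulates one step of interaction, because the reward for action $a$ is $ay$. Let $\widehat Q(\phi)\in[-1,1]$ be the mean action of the output policy at $\phi$. The expected return of that policy is $\langle\widehat Q,Q_\pi\rangle_\mu/(1-\gamma)$, where $Q_\pi$ is the value function of the underlying one-action problem. Part 1 of Theorem 3.2 and Cauchy–Schwarz give the claim. ∎
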